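# Separating TSP cuts in planar graphs: bounded-treewidth shrinkings and generalized domino-parity inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford (2000) and Cook, Espinoza, and Goycoolea (2010) used planarity of the support graph to separate particular templates of inequalities for the traveling salesman problem. We give a separation algorithm that needs no template. Fix $k$ and $g$, and let the support graph of $x^*$ be embedded in a surface of Euler genus $g$. In polynomial time we either find a violated valid inequality, or certify that every shrinking of connected node sets that leaves a graph of treewidth at most $k$ maps $x^*$ into the graphical TSP polyhedron. For planar supports, the same method separates a superclass of the generalized domino-parity (GDP) inequalities with any number of handles, provided the large teeth at each handle have boundedly many halves in total. We also show that exact separation of the whole GDP class is NP-hard, even for points of the subtour polytope with planar support.

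## 1 Introduction

An instance of the symmetric traveling salesman problem (TSP) asks for a cheapest hamiltonian circuit, or *tour*, in the complete graph on a set $V$ of $n$ nodes. Cutting-plane codes solve an LP relaxation and then search for an inequality that holds for all tours and fails at the LP solution $x^*$. This search is the *separation problem*.

We write $\delta(S)$ for the cut of $S\subseteq V$, $E(S:T)$ for the edges between disjoint sets $S$ and $T$, and $x(F)=\sum_{e\in F}x_e$. Throughout, $x^*$ is a rational point of the *subtour polytope*: it is non-negative, $x^*(\delta(v))=2$ for each node $v$, and $x^*(\delta(S))\ge2$ for $\emptyset\ne S\subsetneq V$. Its *support graph* $G^*$ consists of the edges with $x^*_e>0$.

Few classes of inequalities have polynomial-time separation algorithms. Carr [5] handles bipartition inequalities with fixed numbers of handles and teeth. Fleischer, Letchford, and Lodi [11] handle a superclass of the simple combs. Finet and Drouin-Touchette [10] recently showed that comb separation is NP-hard, using nonplanar support graphs.

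More is known when $G^*$ is planar. Following Fleischer and Tardos [12], Letchford [13] separated the domino-parity inequalities, which include all combs. Cook, Espinoza, and Goycoolea [7] introduced the GDP inequalities, which also include the clique-tree, bipartition, and star inequalities. Their algorithm requires bounds on the number of handles, the number of large teeth, and the number of halves per tooth. For clique trees with $h$ handles it takes time $n^{O(h^4)}$. The complexity of separating the whole GDP class in planar graphs was left open.

Each of these algorithms is built for one template. The *local cuts* of Applegate, Bixby, Chvátal, and Cook [1] avoid templates: one shrinks $G^*$ to a small graph and separates over all of its valid inequalities. The shrinking, however, is chosen heuristically, and it must have few nodes.

In this article we show that for planar and bounded-genus supports one polynomial-size LP accounts for all shrinkings of connected node sets whose result has bounded treewidth, however many nodes remain. We describe the classes of inequalities in Section 2 and construct the LP in Section 3. In Section 4 we prove the shrinking theorem. We also show that, for planar supports, the LP implies all GDP inequalities of bounded *load*, a parameter that concerns one handle at a time. These are superclass algorithms: the inequality returned is valid and violated, but it need not belong to the named class or be most violated. In Section 5 we prove that exact GDP separation is NP-hard for planar supports, already when each tooth has at most three halves and only one handle has unbounded load.

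## 2 Classes of TSP inequalities

### 2.1 Generalized domino-parity inequalities

Let $T\subsetneq V$ be non-empty, and let $T_1,\dots,T_k$ be non-empty proper subsets of $T$. The *atoms* of a subfamily of the $T_j$ are the classes of nodes of $T$ that no member of the subfamily separates. The family $\hat T=\{T_1,\dots,T_k,T\}$ is a *multi-domino* in either of two cases.

- Every subfamily $K$ of the $T_j$ has at least $|K|+1$ atoms. We set $\beta=1$.
- The $T_j$ partition $T$. This case is *degenerate*, and we set $\beta=k/(k-1)$.

The $T_j$ are the *halves*, and $S_j=E(T_j:T\setminus T_j)$ is the *semicut* of $T_j$. We call $\hat T$ *large* if $k\ge2$. Its *weight* is

$$w_x(\hat T)=\beta\,(x(\delta(T))-2)+\sum_{j=1}^k(x(S_j)-1).$$

Take a family $\mathcal T$ of multi-dominoes, called *teeth*, and node sets $H_1,\dots,H_h$, called *handles*. Associate each half with one handle, so that each handle receives an odd number of halves. Let $F_i$ be the symmetric difference of $\delta(H_i)$ and the semicuts associated with $H_i$. By [7], every tour satisfies the *GDP inequality*

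$$\sum_{\hat T\in\mathcal T}w_x(\hat T)+\sum_{i=1}^h x(F_i)\ge h. \tag{1}$$

To verify (1) at a point $x$, it suffices to assign a number $\omega_j$ to each half so that

$$w_x(\hat T)\ge\sum_{j\text{ a half of }\hat T}\omega_j\qquad\text{for every tooth }\hat T, \tag{2}$$

$$x(F_i)+\sum_{j\text{ associated with }H_i}\omega_j\ge1\qquad\text{for every handle }H_i. \tag{3}$$

The *load* of a handle is the total number of halves in those large teeth that have a half associated with it. The load of an inequality is the largest load of its handles. Letchford's inequalities have load zero. An inequality with $l$ large teeth of at most $r$ halves each has load at most $lr$.

### 2.2 Inequalities from shrinkings

A *graphical tour* of a connected graph $G=(V,E)$ is a vector $X\in\mathbb Z_+^E$ such that $X(\delta(S))$ is even and positive for all $\emptyset\ne S\subsetneq V$. The convex hull of these vectors is the graphical TSP polyhedron $\mathrm{GTSP}(G)$ of Cornuéjols, Fonlupt, and Naddef [8]. It is closed under increasing coordinates.

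A *shrinking* of $G$ is a partition $\mathcal P$ of $V$ into at least two sets, each inducing a connected subgraph. Let $G/\mathcal P$ be the multigraph obtained by contracting the parts and deleting loops. Let $x/\mathcal P$ be the restriction of $x$ to its edges. Graphical tours of $G$ restrict to graphical tours of $G/\mathcal P$, so every valid inequality for $\mathrm{GTSP}(G/\mathcal P)$ is valid for $\mathrm{GTSP}(G)$.

## 3 A relaxation based on face labels

We encode tours by labels on the faces and then relax the encoding. Coloring faces by their side of a tour is classical. The use of complementary primal and dual trees follows Williams [17] and Eppstein [9]. The point of our encoding is that *every* labeling yields a graphical tour.

### 3.1 Tours as labelings

Let $G=(V,E)$ be connected and cellularly embedded in a surface of Euler genus $g$, with face set $\Phi$. The dual graph is $D=(\Phi,E)$. For $C\subseteq E$, let $\partial C$ be the set of faces that have odd degree in $(\Phi,C)$.

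Over $\mathbb Z_2$, the face boundaries span a subspace of codimension $g$ in the cycle space of $G$. Choose $C_1,\dots,C_g$ to complete a spanning set, and let $\sigma(e)\in\mathbb Z_2^g$ record which $C_i$ contain $e$. Then

$$C\text{ is a cut of }G\iff \partial C=\emptyset\ \text{ and }\ \sum_{e\in C}\sigma(e)=0. \tag{4}$$

Contracting a forest $K$ of $G$ gives a cellular embedding whose dual is $D-K$. In particular, $D-K$ is connected.

A *frame* is a pair $(J,b)$. Here $J$ is a sum of some of the $C_i$, and $b:E\to\mathbb Z_2^g$ is non-zero on exactly $g$ edges, where its values form a basis. In the plane there is only one frame. A *label* of a face $f$ consists of

$$y(f)\in\mathbb Z_2,\qquad d(f)\in\{0,\dots,|\Phi|\},\qquad \pi(f)\in E,\qquad \eta(f)\in\mathbb Z_2^g.$$

Let $e$ have faces $f,f'$, named so that $d(f)\ge d(f')$. Call $e$ *open* if both of the following hold:

- $\eta(f)+\eta(f')+\sigma(e)=b(e)$;
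- either $b(e)\ne0$, or $d(f)>d(f')$ and $\pi(f)=e$.

Let $\chi^J$ be the incidence vector of $J$, and define

$$\lambda_e=\begin{cases}1&\text{if }y(f)+y(f')+\chi^J_e\text{ is odd},\\0&\text{if it is even and }e\text{ is open},\\2&\text{otherwise.}\end{cases}$$

Thus $\lambda_e$ depends only on the frame and two labels.

**Lemma 1.** *For every frame and every labeling of the faces, $\lambda$ is a graphical tour.*

**Proof:** Let $C$ be a non-empty cut. Since $\partial C=\emptyset$ and $|C\cap J|$ is even, $\lambda(C)$ is even.

Suppose $\lambda(C)=0$, so that all edges of $C$ are open. By (4), $\sum_{e\in C}b(e)=0$, and hence $b$ vanishes on $C$. So $C$ contains no loop of $D$, and each edge of $C$ equals $\pi(f)$ for its end $f$ with the strictly larger value of $d$. Among the faces met by $C$, choose $f$ with $d(f)$ maximum. At least two edges of $C$ meet $f$, and both must equal $\pi(f)$, a contradiction. □

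**Lemma 2.** *For every graphical tour $X$, some frame and labeling give $\lambda\le X$.*

**Proof:** The edges with $X_e$ odd form a member of the cycle space. Write it as $J$ plus a sum of face boundaries, and let $y$ indicate those faces. Then $\lambda_e=1$ exactly when $X_e$ is odd.

Choose a spanning tree $K$ of $G$ in the support of $X$, and a rooted spanning tree $K'$ of $D-K$. Let $d$ and $\pi$ give depths and parent edges in $K'$, with $\pi$ arbitrary at the root. Choose $\eta$ so that $\eta(f)+\eta(f')+\sigma(e)=0$ on $K'$. By Euler's formula, $R=E\setminus(K\cup K')$ has $g$ edges. Put $b(e)=\eta(f)+\eta(f')+\sigma(e)$ on $R$, and $b=0$ elsewhere.

The values of $b$ on $R$ are independent. Otherwise they sum to zero over a non-empty $R'\subseteq R$. Adding edges of $K'$ to $R'$ gives a set $C$ with $\partial C=\emptyset$. By (4), $C$ is a non-empty cut, yet it misses $K$.

Hence $(J,b)$ is a frame, and all edges outside $K$ are open. So $X_e=0$ implies $\lambda_e=0$. □

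### 3.2 The linear program

Fix $t\ge2$. Following Sherali and Adams [15], introduce for each $B\subseteq\Phi$ with $|B|\le t$ a probability distribution $p_B$ on the pairs (frame, labeling of $B$). Require $p_{B'}$ to be the marginal of $p_B$ whenever $B'\subseteq B$. Probabilities and expectations that involve at most $t$ faces are then well defined, and they are linear in $p$. Let

$$Q_t(G)=\{x:\text{ some such }p\text{ satisfies }x_e\ge\mathbb E_p[\lambda_e]\text{ for all }e\in E\}.$$

For fixed $t$ and $g$, this system has polynomial size. For a simple plane graph its size is $n^{O(t)}$. By Lemma 2, $\mathrm{GTSP}(G)\subseteq Q_t(G)$.

**Lemma 3.** *By solving linear programs of the above size, one can either verify that $x^*\in Q_t(G^*)$, or find an inequality that is violated by $x^*$ and valid for all tours of the complete graph.*

**Proof:** If the system is infeasible at $x^*$, Farkas' lemma gives $a\ge0$ and $a_0$ such that $ax\ge a_0$ on $Q_t(G^*)$ and $ax^*<a_0$. For nodes $u,v$, let $a'_{uv}$ be their distance in $G^*$ under the lengths $a$. Replacing the edges of a tour $x$ by shortest paths gives a graphical tour of $G^*$, so $a'x\ge a_0$. On the other hand, $a'x^*\le ax^*<a_0$. □

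The next gluing argument is standard; see Bienstock and Özbay [3] and Wainwright and Jordan [16].

**Lemma 4.** *Let $p$ certify $x\in Q_t(G)$, and let $U\subseteq E$. Suppose $(\Phi,U)$ has a tree decomposition with bags of size at most $t$. Then there is a random frame and labeling of all faces that has marginal $p_B$ on each bag $B$. Its graphical tour $\lambda$ satisfies $\mathbb E\lambda_e\le x_e$ for $e\in U$.*

**Proof:** Root the decomposition, and draw the frame and the labels of the root bag from $p$. Moving down the tree, draw the new labels of each bag $B$ from $p_B$, conditioned on the frame and on the labels shared with the parent bag. Since the marginals agree, each bag has distribution $p_B$. The two faces of any edge of $U$ lie in a common bag. Lemma 1 completes the proof. □

## 4 Separating inequalities with the relaxation

### 4.1 Shrinkings of bounded treewidth

We use a theorem of Mazoit [14]: if a graph of treewidth at most $k$, where $k\ge2$, is cellularly embedded in a surface of Euler genus $g$, then its dual has treewidth at most $k+g+1$. Loops and parallel edges cause no difficulty. Subdividing every edge twice preserves the hypothesis and only adds parallel edges to the dual.

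**Theorem 5.** *Fix $k\ge2$ and $g\ge0$. Given $x^*$ and a cellular embedding of $G^*$ of Euler genus $g$, one can in polynomial time either find a valid TSP inequality violated by $x^*$, or certify that*

$$x^*/\mathcal P\in\mathrm{GTSP}(G^*/\mathcal P)$$

*for every shrinking $\mathcal P$ such that $G^*/\mathcal P$ has treewidth at most $k$. For planar $G^*$, the algorithm solves linear programs of size $n^{O(k)}$.*

**Proof:** Apply Lemma 3 with $t=k+g+2$, and suppose $x^*\in Q_t(G^*)$. Let $\mathcal P$ be as stated, and let $U$ be the edge set of $G^*/\mathcal P$. Let $K$ consist of a spanning tree of each part.

The graph $G^*/K$ is $G^*/\mathcal P$ with loops added. So its dual $D-K$ has treewidth at most $t-1$, and so does the subgraph $(\Phi,U)$. Lemma 4 gives a random graphical tour $\lambda$ with $\mathbb E\lambda_e\le x^*_e$ on $U$. Each outcome restricts to a graphical tour of $G^*/\mathcal P$. Hence $x^*/\mathcal P$ dominates a point of $\mathrm{GTSP}(G^*/\mathcal P)$, and so belongs to it. □

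In particular, the algorithm finds a cut whenever some local cut on at most $k+1$ connected sets is violated. The same holds for every facet of every shrinking that is series-parallel ($k=2$) or a Halin graph ($k=3$), with no bound on its number of nodes or on its coefficients.

### 4.2 GDP inequalities of bounded load

**Theorem 6.** *Let $L\ge1$, let $G^*$ be planar, and let $x^*\in Q_{4L+1}(G^*)$. Then $x^*$ satisfies every GDP inequality of load at most $L$. Hence a superclass of these inequalities can be separated by linear programs of size $n^{O(L)}$.*

**Proof:** Let $p$ certify the membership, and drop the edges outside $G^*$ from all edge sets. We find numbers $\omega_j$ that satisfy (2) and (3).

*Teeth.* A tooth without halves has non-negative weight. Consider a tooth $\hat T$ with $k$ halves, where $1\le k\le L$. If $w_{x^*}(\hat T)\ge k$, set all its $\omega_j$ to one.

Otherwise, let $U=\delta(T)\cup S_1\cup\dots\cup S_k$. Then $x^*(U)<2k+2$. Let $c$ be the number of components of $G^*-U$. The subtour constraints give $c\le x^*(U)$, so $c\le2k+1$.

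The set $U$ is the union of the cuts $\delta(T)$ and $\delta(T_j)$. So no face has degree one in $(\Phi,U)$, and by planar duality this graph has cycle rank $c-1$. Counting degrees, the set $B(\hat T)$ of faces of degree at least three has size at most $2c-4\le4k-2$.

At a face of degree two, each of these cuts contains both edges or neither. Since $S_j=\delta(T_j)\setminus\delta(T)$, it follows that $\partial S_j\subseteq B(\hat T)$. Define

$$\omega_j=\Pr\nolimits_p\Big[\sum_{f\in\partial S_j}y(f)\text{ is even}\Big].$$

Deleting $B(\hat T)$ from $(\Phi,U)$ leaves paths and cycles. So there is a tree decomposition whose bags all contain $B(\hat T)$ and have size at most $4k+1$. Lemma 4 gives a random graphical tour $\lambda$ with $\mathbb E\lambda\le x^*$ on $U$ and $\Pr[\lambda(S_j)\text{ even}]=\omega_j$.

Fix an outcome, and let $K=\{j:\lambda(S_j)=0\}$. No edge of $\lambda$ joins two atoms of $K$, so $\lambda(\delta(T))$ is at least twice the number of these atoms. Therefore $\beta(\lambda(\delta(T))-2)\ge2|K|$, in the degenerate case as well. It follows that $w_\lambda(\hat T)$ is at least the number of $j$ with $\lambda(S_j)$ even. Taking expectations gives (2).

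*Handles.* Condition (3) holds if some associated half has $\omega_j=1$, so assume none does. Write down the following equations over $\mathbb Z_2$:

- $\sum_{f\in\partial e}y(f)=0$ for each $e\in F_i$, which fails with probability at most $x^*_e$;
- $\sum_{f\in\partial S_j}y(f)=1$ for each associated half, which fails with probability $\omega_j$.

Their sum is $0=1$. Let $B$ be the union of the sets $B(\hat T)$ over the large teeth at this handle, so that $|B|\le4L$. An equation that involves a face outside $B$ has at most two variables.

As long as some face outside $B$ occurs, it occurs in two equations, and we replace these by their sum. Such a step involves at most three faces, so it does not increase the total failure probability. In the end all equations involve only $B$, and they still sum to $0=1$. Under $p_B$ one of them always fails. This proves (3). □

**Corollary 7.** *For planar $G^*$, a superclass of the clique-tree inequalities with $h$ handles can be separated by linear programs of size $n^{O(h)}$.*

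**Proof:** By [7], a clique tree is a GDP inequality whose halves are its handle-tooth intersections. The intersection graph is a tree, so the large teeth have at most $2(h-1)$ halves in total. □

## 5 Hardness of separating all GDP inequalities

**Theorem 8.** *For points $x^*$ of the subtour polytope with planar support, it is NP-hard to distinguish between the following cases.*

*(i) The point $x^*$ violates a GDP inequality in which every tooth has at most three halves and all handles but one have load three.*

*(ii) The point $x^*$ satisfies all GDP inequalities.*

We reduce from a coding problem, as Caprara and Fischetti [4] did for general $\{0,\frac12\}$-cuts. Cheng and Wan [6] and Austrin and Khot [2] proved that the minimum distance of a binary linear code is NP-hard to approximate within any constant. Thus, given a binary matrix $A$ and an integer $d\ge1$, it is NP-hard to distinguish whether some non-empty set of at most $d$ rows sums to zero, or all sets of at most $18d$ rows are independent.

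Take one copy of $A$, on new variables, for each of its rows. In that copy, give the chosen row right-hand side one and the other rows right-hand side zero. Then duplicate every column. We obtain a system $Au=b$ over $\mathbb Z_2$, with $m$ rows and $q$ columns, whose row space contains no unit vector. It satisfies one of two conditions:

- **Yes:** some set of at most $d$ equations sums to $0=1$.
- **No:** every set of at most $18d$ rows is independent.

### 5.1 Step 1: Drawing the system on a grid

We use four types of quadrilaterals. Each imposes equations on bits placed at its corners.

- A *crossing* requires each pair of opposite corners to differ.
- A *sum* requires the four corners to add to one.
- A *link* requires one specified pair of opposite corners to differ.
- A *noisy link* has the same equation as a link.

The equations of the first three types are called *hard*.

Draw $m$ concentric circles and $2q$ radial segments, each segment meeting every circle. Whenever $A_{ij}=1$, draw an arc from segment $2j-1$, just outside circle $i$, to segment $2j$, just inside it. Put a small crossing wherever a segment meets a circle, and a small sum wherever an arc meets a circle. The corners lie on the four emanating curves. Between segments $2q$ and $1$, put a noisy link on each circle, possibly followed by a link, with the specified corners on the circle. Contract each piece of the drawing between these quadrilaterals to a point.

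The solutions of the hard equations are given by a free bit $s_c$ for each segment and a free bit $r_i$ for each circle. Put $u_j=s_{2j-1}+s_{2j}$. Up to constants, the points on segment $c$ have value $s_c$. Those on circle $i$ have value $r_i$ plus a partial sum of $\sum_jA_{ij}u_j$. We use the optional link to make the equation of the noisy link on circle $i$ equivalent to row $i$ of $Au=b$.

The remaining regions are discs whose boundaries have even length. Fill each with quadrilaterals so that all points have degree at least three. For example, add a collar and divide the inner polygon by chords; if the inner polygon is a digon, insert the surface of a cube slit along an edge.

Now subdivide every quadrilateral into a $101\times101$ grid. In a quadrilateral that has a type, give this type to the middle square. Join the middle square to each corner that occurs in its equations by a diagonal chain of 50 links. Because 50 is even, the system on the old corners is unchanged.

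Call the resulting quadrangulation $\Gamma$. It is simple and bipartite, and no two typed squares share a side. A point of $\Gamma$ is *wired* if it occurs in an equation, and *free* otherwise. Crossing and sum squares are *centers*, and their sides are *central* edges. The construction has the following properties.

- Every non-central edge has a free end.
- If a free point has two wired neighbors, the two edges are sides of one link or noisy link.
- Centers and noisy links are at distance at least 100 from one another, and $\Gamma$ is a square grid near each of them.

Let $B$ be the 4-regular dual of $\Gamma$. We identify its nodes with squares and its edges with sides.

**Lemma 9.** *Let $W$ be a non-empty proper set of nodes of $B$.*

*(a) The size $|\delta(W)|$ is even and at least 4. If it is 4, then $W$ or its complement is a single node. If it is 6, then $W$ or its complement is an edge or a triangle. The triangles of $B$ are pairwise disjoint.*

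*(b) Let $s\notin W$ be a center with $a\in\{1,2\}$ neighbors in $W$. Then $\delta(W)$ has at least $3a$ non-central edges within distance 10 of $s$. If $a=2$, the two neighbors are opposite, and $|\delta(W)|=8$, then either $W$ consists of these neighbors or its complement has three nodes.*

**Proof:** A cut of $B$ is an edge-disjoint union of even cycles of $\Gamma$, each of length at least four.

A cut with at most six edges is therefore one cycle. It lies in a disc formed by three or more grid quadrants around a point. Consider the maximal straight runs of squares inside the cycle. Each run contributes two cut edges, each square lies in two runs, and two runs share at most one square. So the cycle encloses one square, or at most three squares if its length is six. In the latter case, counting cut edges shows that they form an edge or a triangle of $B$. Triangles occur only around points of degree three, which are far apart. This proves (a).

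For (b), follow the cycles through the sides of $s$. Near $s$, no cycle of length at most six contains exactly two sides of $s$. So a cycle that contains one side supplies three further edges, and a cycle that contains two supplies six.

In the last case of (b), the cut is either two 4-cycles or one 8-cycle. Two 4-cycles surround the two neighbors. An 8-cycle consists of the two opposite sides and two paths of length three, so it surrounds $s$ and its other two neighbors. □

### 5.2 Step 2: The fractional point

Give each edge of $B$ the value $\frac12$. Replace each typed node by a plane *gadget*, to which its four edges, the *ports*, are attached in the same cyclic order. Nodes without a type are *plain*. A *state* of a gadget is a hamiltonian path of it together with a port at each end. We use only the states listed below.

- **Link.** Take two nodes joined by an edge of value one. The specified diagonal splits the ports into two pairs, and each node receives one pair. There are four states, using one port from each pair.
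- **Crossing.** Take a ladder with rungs $a_ib_i$ ($i=1,2,3$) of value one and rails $a_1a_2a_3$ and $b_1b_2b_3$ of value $\frac12$. The ports are at the four corners. The two states use all rungs and two opposite ports. This ladder also appears in [10].
- **Sum.** Take a path $v_1v_2v_3$ and nodes $P,P'$ on either side of it, each joined to all three $v_i$. All values are $\frac12$. The ports are at $v_1,P,v_3,P'$. Then replace $P$ and $P'$ by ladders. There are four states. In each, one ladder uses its port and its edge to $v_2$, and the other uses its edges to $v_1$ and $v_3$. Independently, the state uses either the port at $v_1$ and $v_2v_3$, or $v_1v_2$ and the port at $v_3$.
- **Noisy link.** Take a wheel with four rim nodes, one port at each, and spokes of value $\frac12$. In *mode* 0, the two rim edges inside the pairs of ports of the link have value one, and the other two have value zero. In mode 1 these values are exchanged. In either mode there are four states: enter at one end of a unit rim edge, traverse it, pass through the hub, traverse the other unit edge, and leave. Mode 1 corresponds to the equation that the two free corners differ.

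For a choice $\nu$ of modes, this defines a half-integral vector $x^\nu$ that satisfies the degree equations. In the states of a gadget, each edge of value $\frac12$ is a copy of a port or of its complement. Complementing all these edges and the ports gives another state.

Put $\varepsilon=1/(3d)$. Choose the modes independently, each equal to 1 with probability $\varepsilon$, and define

$$x^*=\mathbb E_\nu\,x^\nu .$$

The support of $x^*$ is planar. Lemma 13 below will show that $x^*$ satisfies the subtour constraints.

**Lemma 10.** *In the Yes case, alternative (i) of Theorem 8 holds.*

**Proof:** Some set of hard equations and at most $d$ noisy-link equations sums to $0=1$. Every right-hand side is one, so the set has odd size.

The left side of each equation is the sum of the end bits of two ports of its square. These ports form one of the pairs of a link or noisy link, are adjacent at a crossing, and are the ports at $v_1,v_3$ of a sum. The symmetric difference of all these pairs is eulerian in $\Gamma$, so it is a cut. For each pair we give an odd number of semicuts whose symmetric difference with the pair is a cut of $G^*$.

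For a link, use its unit edge, which is the semicut of a two-node tooth of weight zero.

For the ladder ports at $a_1,a_3$, or at $b_1,b_3$, use the three rungs. For the ports at $a_1,b_1$, use the half $\{a_1,b_1\}$ of $T=V\setminus\{a_2,b_2,a_3,b_3\}$. The ports at $a_3,b_3$ are symmetric. All these teeth have weight zero.

For a noisy link, use the two rim nodes of the pair as the half, and let $T$ be the complement of the other three nodes of the wheel. The weight is $2\varepsilon$.

For a sum, let $T$ be the complement of its two ladders, and let $O$ be the set of nodes outside the gadget. Take the halves $O$, $\{v_1,v_2\}$, and $\{v_2,v_3\}$. They form a non-degenerate multi-domino. We have $x^*(\delta(T))=4$, and each semicut has value one, so the weight is two. The semicut of $O$ is the required pair.

Each of the other two halves of this tooth receives its own handle. The cut $\delta(\{v_1,v_2\})$ consists of the semicut of this half and two adjacent ports of each ladder. Replacing these two pairs as above gives a handle with an odd number of halves, load three, and $x^*(F_i)=0$. The same applies to $\{v_2,v_3\}$.

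All remaining halves form one main handle, again odd in number and with $x^*(F_i)=0$. If $\ell$ sums are used, then $h=2\ell+1$, while the left side of (1) is at most $2\ell+2\varepsilon d<h$. □

### 5.3 Step 3: The handle conditions

Fix $\nu$. Call a set $I$ of noisy links *admissible* if the corresponding rows of $A$ are independent. For such $I$, define a random 0-1 vector $X=X^{\nu,I}$ as follows.

Choose corner bits uniformly among the solutions of the hard equations and of the mode equations of the noisy links in $I$. Give each edge of $B$ the sum, modulo two, of its end bits in $\Gamma$. For each noisy link outside $I$, overwrite its ports by those of an independent uniform state; this uses two *fresh bits*. The ports of every gadget now determine a state, and we use that state inside the gadget.

Flipping one side of the bipartition of $\Gamma$, together with all fresh bits, preserves the distribution. It complements every edge of value $\frac12$. Hence $\mathbb EX=x^\nu$. Every edge is an affine function of the random bits, so two edges of value $\frac12$ are *equal* (always the same), *opposite* (always different), or independent.

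**Lemma 11.** *The relation between two edges does not depend on the admissible set $I$. Two distinct equal edges of $B$ are both central, and they are not adjacent sides of one square.*

**Proof:** It suffices to consider edges of $B$. Overwritten ports are independent of all edges of $B$ outside their own square. So let $e\ne f$ be edges that are not overwritten, and suppose $X_e+X_f$ is constant modulo two.

Suppose first that $e$ is non-central. Place each free point in a group by itself, except that the two free corners of a noisy link form one group. Flipping a group preserves all equations, so $e$ and $f$ meet the same groups. Two distinct edges cannot join the same two groups, because the only common neighbors of the free corners of a noisy link are wired. Thus $e$ and $f$ each have one wired end, and their free ends lie in one group. They are therefore sides of one link or noisy link.

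The ports of such a square form two opposite pairs, and the pairs are independent. For a link, or a noisy link in mode 0, flip one free corner to see this. For a noisy link of $I$ in mode 1, it follows because its row is independent of the other rows of $I$. This is also the distribution of overwritten ports.

Now let $e$ and $f$ be central. Up to a constant, a central edge on circle $i$ has value

$$r_i+s_c+\sum_{j'\le j''}A_{ij'}u_{j'},\qquad c\in\{2j-1,2j\},\quad j''\in\{j-1,j\},$$

where $j$ is the pair of segments at which it lies. The non-constant part of $X_e+X_f$ must belong to the row space of $A$, viewed as a space of forms in $u$. So $e$ and $f$ lie on the same circle. Flipping $s_{2j-1}$ and $s_{2j}$ together shows that they have the same $j$. The non-constant part is then $0$ or $u_j$, and $u_j$ is not in the row space. So the relation does not depend on $I$.

Finally, adjacent sides of a crossing are opposite. Adjacent sides of a sum differ by $u_j$ plus a constant, so they are independent. □

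For an edge set $S$, define

$$z^\nu(S)=\begin{cases}\Pr[X(S)=0]&\text{if }x^\nu(S)\le1,\\0&\text{otherwise,}\end{cases}\qquad \omega^\nu(S)=2z^\nu(S)+x^\nu(S)-1.$$

By Lemma 11, these numbers do not depend on $I$. For every admissible $I$,

$$\omega^\nu(S)\ge\Pr[X(S)\text{ is even}]. \tag{14}$$

Indeed, if $x^\nu(S)\le1$, then $\omega^\nu(S)=\mathbb E|X(S)-1|$. If $x^\nu(S)=\frac32$, then $S$ has an odd number of edges of value $\frac12$, and both sides equal $\frac12$. If $x^\nu(S)\ge2$, then $\omega^\nu(S)\ge1$. Put $\omega(S)=\mathbb E_\nu\,\omega^\nu(S)$.

**Lemma 12.** *Assume the No case. Let $k$ be odd, and suppose that $F,S_1,\dots,S_k$ have symmetric difference $\delta(H)$. Then $x^*(F)+\sum_j\omega(S_j)\ge1$.*

**Proof:** Let $Y$ be the cut of $B$ defined by the plain nodes of $H$. Every node of a gadget has degree two in $X$, so $X(\delta(H))\equiv X(Y)\pmod 2$. Let $I$ be the set of noisy links that have some, but not all, of their ports in $Y$.

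Suppose $|I|\le18d$. Then $I$ is admissible, and we use $X^{\nu,I}$. Overwriting does not change the parity of $X(Y)$, and $Y$ is eulerian in $\Gamma$. So $X(Y)$ is always even. Since $k$ is odd, in every outcome either $X(F)\ge1$ or some $X(S_j)$ is even. By (14), $x^\nu(F)+\sum_j\omega^\nu(S_j)\ge1$ for every $\nu$.

Suppose $|I|>18d$. We use $X^{\nu,\emptyset}$. Let $\rho(S)$ be the number of fresh bits on which the parity of $X(S)$ depends. It is at most the number $t$ of edges of value $\frac12$ in $S$.

We claim that $\omega^\nu(S)\ge\rho(S)/6$. If $t\ge4$, then $\omega^\nu(S)\ge t/2-1\ge t/6$. If $t\le3$ and $\rho(S)>0$, then $\omega^\nu(S)\ge\frac12$ by (14). Likewise $x^\nu(F)\ge\rho(F)/6$. Hence

$$x^\nu(F)+\sum_j\omega^\nu(S_j)\ge\rho(Y)/6.$$

For each member of $I$, in at least one mode $Y$ contains exactly one port of an opposite pair. Thus $\mathbb E_\nu\,\rho(Y)\ge\varepsilon|I|\ge6$. Taking expectations finishes both cases. □

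### 5.4 Step 4: The tooth conditions

**Lemma 13.** *For every $\nu$ and every non-degenerate multi-domino, including one without halves,*

$$\sum_jz^\nu(S_j)\le\tfrac12x^\nu(\delta(T))-1.$$

**Proof:** Let $X=X^{\nu,\emptyset}$, and ignore edges with $x^\nu_e=0$. Discard the halves with $z^\nu(S_j)=0$. Each remaining semicut has at most two edges.

Call a node of $B$ *complete* if it is a plain node in $T$, or if its whole gadget lies in $T$. Since $T\ne V$, not all nodes are complete. No remaining half splits a complete gadget, because $X$ always contains a hamiltonian path of that gadget.

Group the complete nodes by the atoms of the remaining halves, and call the groups *cores*. Let $M$ be the multigraph on the cores formed by the edges of $B$ between distinct cores. Any two cores are separated by a cut of $M$ with at most two edges. Hence every block of $M$ is an edge or a cycle, where two parallel edges count as a cycle. A semicut that meets a cycle of $M$ lies within that cycle.

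*Resampling.* Suppose a cycle of $M$ has three pairwise independent edges. Resample $X$ on this cycle, independently of everything else. Keep all equal and opposite relations within the cycle. Give its classes of related edges independent fair bits, except that the third of the three edges is the sum, modulo two, of the first two. The distribution of each pair within the cycle is unchanged, and the cycle is never fully present. Do this for every such cycle. All marginals and all values $z^\nu(S_j)$ are preserved.

A cycle that contains two opposite edges is never fully present either. Each remaining cycle consists of one class of equal edges, and is called *heavy*, or of two independent classes, and is called *light*. These cycles are fully present with probabilities $\frac12$ and $\frac14$, respectively. Let $n_H$ and $n_L$ be their numbers.

*Counting components.* Take the graph formed by $X$ on $T$, and contract each core, with its gadgets, to a point. Let $c$ be the number of components. The halves with $X(S_j)=0$ are unions of components. By the multi-domino condition, there are at most $c-1$ of them. Thus $\sum_jz^\nu(S_j)\le\mathbb Ec-1$.

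A cycle of $X$ through a node of an incomplete gadget must traverse the whole gadget, and so must leave $T$. Hence the cycles of the contracted graph are exactly the fully present cycles of $M$. Now $c$ is the number of nodes, minus the number of edges, plus the number of cycles. The degree equations give

$$\mathbb Ec=\tfrac12x^\nu(\delta(T))-\sum_{\text{cores }W}\Big(\frac{|\delta(W)|}4-1\Big)+\frac{n_H}2+\frac{n_L}4,$$

where $\delta(W)$ is taken in $B$. Lemma 14 completes the proof. □

**Lemma 14.** *With this notation, $2n_H+n_L\le\sum_W(|\delta(W)|-4)$.*

**Proof:** We charge the cycles to the cores.

*Heavy cycles.* By Lemma 11, all edges of a heavy cycle are central. Each of them charges one to the core that contains its non-center end. A heavy cycle has at least two edges, so it is paid for. A one-node core receives no such charge, since a non-center node meets at most one central edge.

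*Light cycles.* Call a light cycle an *ear* of its core $W$ if all its other cores are single nodes. An ear is a walk in $B$ with both ends in $W$.

We claim that an ear has length at most three, and that an ear of length three has its ends at distance three. A non-central edge is equal to no other edge of $B$. So an ear of length at least three has at most one non-central edge. Centers are far apart, so the ear consists of that edge and two consecutive edges at one center. These two edges are equal, so they are opposite sides of the center. The ends of the ear are therefore at distance three, as claimed.

Since $B$ is simple, the ends of every ear are distinct. In particular, every light cycle has a core with more than one node.

Root each component of $M$. Call the core of a cycle that is nearest the root its *top*. A light cycle charges one to a non-top core with more than one node, if it has one. Otherwise it is an ear of its top, and it charges the top. Each core is a non-top core of at most one cycle.

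*The charge to one core.* Suppose $W$ receives $j$ light charges and $a$ heavy charges. Then $j$ exceeds the number of ears of $W$ by at most one. We must show that $j+a\le|\delta(W)|-4$.

Distinct cycles use distinct edges, so $2j\le|\delta(W)|-a$. This suffices when $|\delta(W)|-a\ge8$. Assume therefore that $|\delta(W)|-a\le7$.

A center in another core has at most two neighbors in $W$. By Lemma 9(b), the cut has at least $3a$ non-central edges, so $a\le2$.

If the complement of $W$ has at most three nodes, then there are at most two other cores, because some node is incomplete. In that case $W$ lies on at most two cycles, so $j\le2$. We now distinguish two cases.

**Case 1: $a=0$.** If $|\delta(W)|=4$, then $W$ is a single node or the only core, and $j=0$. If $|\delta(W)|=6$, we need $j\le2$. By Lemma 9(a) and the preceding remark, we may assume that $W$ is an edge or a triangle. Its nodes are pairwise adjacent, so each ear has length two and forms a triangle with an edge of $W$. Triangles are disjoint, so there is at most one ear, and $j\le2$.

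**Case 2: $a\in\{1,2\}$.** Here $|\delta(W)|\le8$. We show that equality holds and that $j\le2$.

Suppose the cut contains sides of two different centers. This always happens when $a=1$, since the other edge at $W$ of the heavy cycle has its center end in $W$. The cut then consists of two distant 4-cycles of $\Gamma$. Either the complement of $W$ has two nodes, or $W$ consists of two distant nodes and has no ear. In both cases $j\le2$.

Otherwise $a=2$, and the two charging edges are sides of one center $s$. By Lemma 9(b), the cut consists of these edges and six non-central edges. So the two edges belong to the same heavy cycle. They are equal, and hence they are opposite sides of $s$. By Lemma 9(b) again, either the complement of $W$ has three nodes, or $W$ consists of two opposite neighbors of $s$. In the latter case an ear would have length two and pass through $s$, using the edges of the heavy cycle. So there is no ear, and again $j\le2$.

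Thus $j+a\le4=|\delta(W)|-4$. □

### 5.5 Step 5: Putting it all together

**Proof of Theorem 8:** The construction takes polynomial time. Lemma 13, applied without halves, shows that every $x^\nu$ satisfies the subtour constraints. Hence so does $x^*$. In the Yes case, Lemma 10 gives (i).

In the No case, consider any GDP inequality, and put $\omega_j=\omega(S_j)$. Lemma 12 gives (3). Lemma 13 gives

$$\beta\,(x^\nu(\delta(T))-2)\ge2\sum_jz^\nu(S_j)$$

for non-degenerate teeth. For a degenerate tooth with $k$ halves, the same bound follows by summing Lemma 13 over the $k$ ways of omitting one half. Adding $\sum_j(x^\nu(S_j)-1)$ to both sides and averaging over $\nu$ gives (2). So $x^*$ satisfies (1), and (ii) holds. □

Theorem 8 concerns exact separation. It does not exclude a polynomial-time algorithm for a class larger than all GDP inequalities in planar graphs, and we leave that question open. The linear programs of Section 4 are too large to solve directly on practical instances. Their labels are simple, however, and it would be useful to know how much of the lower bound survives when the distributions $p_B$ are generated for only a few sets of faces.
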